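# Learning Hierarchical Context-Free Grammars with One Counter per Nonterminal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-free grammar is hierarchical if its nonterminals can be ranked so that each is defined in terms of itself and lower ones. Sugimoto, Toyoshima, Shimozono and Hirata showed that these grammars are polynomial-time learnable via equivalence and nonterminal membership queries when a subpansive tree is given. We give a short, self-contained proof. Our learner constructs no parse trees, and it uses only the node set and the root of the given tree.

## 1 Introduction

A basic question of grammatical inference is how much help a learner needs to identify a context-free grammar (CFG) efficiently. Angluin [1] showed that equivalence and nonterminal membership queries suffice if a bound $k$ on the number of nonterminals in a right-hand side is known. Sakamoto, Hirata and Arimura [7] obtained a corresponding result for hereditary elementary formal systems with bounded parameters. Sugimoto, Toyoshima, Shimozono and Hirata [9, Theorem 1] treated *hierarchical* CFGs, where the learner receives a *subpansive tree* but no bound $k$.

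The proof in [9] bounds the depth of parse trees, develops a generalization operator through five lemmas, and combines it with Angluin's diagnosis procedure. The shortest earlier route known to us is Angluin's own argument. It adds candidate productions on a positive counterexample. On a negative one, it builds a parse and descends through it to a false production, following Shapiro [8]. To give the theorem of [9] with hierarchical hypotheses, that argument needs a further search for $k$ and for the order of the nonterminals.

In this paper, we dispense with the parser, the diagnosis procedure, the generalization operator and both searches. Two observations replace them.

1. If a hierarchical hypothesis is wrong on a string, then it is wrong *in one step* on a substring. This holds for positive and negative counterexamples alike, and string matching detects it.
2. The number of times a nonterminal has lacked a production can serve both as its level and as the budget for guessing its productions.

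We retain from [1] the scheme of inserting candidates made of substrings and deleting only false ones; compare Blum's learning of disjunctions over infinitely many attributes [5]. The budget is a form of dovetailing, and raising levels resembles the usual relaxation method for longest paths. To our knowledge, the use of one counter for both purposes is new.

After fixing the model, we prove one lemma on counterexamples and one on guesses, and then the theorem. Finally, in a result that the proof does not need, we explain why the time bound depends on $k$.

## 2 Preliminaries

All CFGs have terminal alphabet $\Sigma$, nonterminal set $N$ and start symbol $S$. For a CFG $G$, let $L_G(A)$ be the set of terminal strings derivable from $A$, and let $L(G)=L_G(S)$. An *$A$-production* is a production with left-hand side $A$. The empty string $\varepsilon$ counts as a substring of every string. A CFG is *reduced* if every nonterminal is reachable from $S$ and derives a non-empty terminal string.

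A CFG is *hierarchical*, or an *HCFG*, if there is an integer-valued *level mapping* $f$ on $N$ such that $f(B)<f(A)$ whenever a nonterminal $B\ne A$ occurs in an $A$-production. Only the relative order of the levels matters.

A tree $T$ on $N$ with root $S$ is a *subpansive tree* of $G$ if, whenever $A$ is an ancestor of $B$, there are $x,y\in\Sigma^*$ with $xL_G(B)y\subseteq L_G(A)$. The family of reduced HCFGs with subpansive tree $T$ is denoted by $\mathcal{HCFG}[T]$.

*Example 1.* For the grammar $S\to A$, $A\to B$, $B\to a$, the path $S,B,A$ is a subpansive tree, but every level mapping has $f(B)<f(A)$. Thus, contrary to [9, Proposition 4], the tree need not reveal the levels. Our learner finds suitable levels itself.

From now on, $G$ is the target. A *nonterminal membership query* asks whether $u\in L_G(A)$. An *equivalence query* $EQ(H)$ returns either *yes*, if $L(H)=L(G)$, or a *counterexample* that lies in exactly one of these languages.

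Our hypotheses $H$ are HCFGs. As in [9], where the first hypothesis has only $\varepsilon$-productions, they need not be reduced or belong to $\mathcal{HCFG}[T]$. Some such freedom is necessary. Against reduced hypotheses, a teacher with a target $S\to z$, $z\in\{0,1\}^r$, can answer so that each query excludes at most one $z$ (*cf.* [3]).

We use the following parameters:

- $|G|$ is $|\Sigma|+|N|$ plus the total length of the productions of $G$;
- $r$ is the maximum length of a right-hand side of $G$;
- $k$ is the maximum number of nonterminal occurrences in a right-hand side of $G$;
- $n$ is the maximum length of the counterexamples received so far.

The learner is not told $|G|$, $r$ or $k$. *Polynomial-time learnability* in [9] means that each target is exactly identified in time polynomial in $n$, and the proof there treats $k$ as a constant. We also bound the dependence on $|G|$.

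## 3 A Cover and a Conflict

In this section, we reduce an error of a hypothesis to an error in a single step.

**Definition 1.** Let $K$ be a CFG. A production $A\to\alpha$, not necessarily of $K$, *$K$-covers* $u\in\Sigma^*$ if $u$ is obtained from $\alpha$ by replacing each occurrence of a nonterminal $B$ with a string in $L_K(B)$, where every string that replaces $A$ itself is shorter than $u$. For the target $K=G$, we simply say *covers*.

For every CFG $K$,

$$u\in L_K(A)\iff\text{some $A$-production of $K$ $K$-covers $u$.}\tag{1}$$

The implication from right to left is immediate. For the converse, take the top production of a smallest parse tree of $u$ from $A$. No child of the root has label $A$ and yield $u$, since it would be the root of a smaller such tree.

Whether $A\to X_1\cdots X_\ell$ covers $u$ can be tested from left to right. For $i=0,\dots,\ell$, record which prefixes of $u$ can be obtained from $X_1\cdots X_i$ by the permitted replacements. Passing from $i$ to $i+1$ takes at most $(|u|+1)^2$ comparisons or nonterminal membership queries.

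**Definition 2.** A pair $(A,u)$ is a *conflict* of a CFG $H$ if exactly one of the following holds:

1. $u\in L_G(A)$;
2. some $A$-production of $H$ covers $u$.

**Lemma 1.** If $w$ is a counterexample to an HCFG $H$, then $H$ has a conflict $(A,u)$ in which $u$ is a substring of $w$.

*Proof.* Consider the pairs $(A,u)$ such that $u$ is a substring of $w$ on which $L_G(A)$ and $L_H(A)$ disagree. The pair $(S,w)$ is one of them. Choose one with $A$ of least level in $H$ and, subject to this, with $u$ shortest.

A cover of $u$ by an $A$-production of $H$ replaces nonterminals of lower level by substrings of $u$, and replaces $A$ by shorter substrings of $u$. By minimality, $G$ and $H$ permit the same such replacements. Hence an $A$-production of $H$ covers $u$ iff it $H$-covers $u$. By (1), condition 2 is therefore equivalent to $u\in L_H(A)$, that is, to $u\notin L_G(A)$. □

## 4 Guessing with a Budget

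In this section, we specify which right-hand sides the learner tries.

**Definition 3.** The *pieces* of $u\in\Sigma^*$ are the nonterminals, followed by the distinct substrings of $u$ in order of length, with ties broken lexicographically. For an integer $t\ge1$, the set $\mathit{Guess}(u,t)$ consists of all concatenations of $j$ pieces chosen, with repetition, among the first $q$, for all integers $j\ge1$ and $q\ge2$ with $q^j\le t$. If there are fewer than $q$ pieces, all are available.

Here $j\le t$, and for each $j$ only the largest $q$ matters. So $\mathit{Guess}(u,t)$ has at most $t^2$ members, each of length at most $t(|u|+1)$, and it can be listed in time polynomial in $t$, $|u|$ and $|N|$.

For the analysis only, put

$$Q=|N|+\min\{(n+1)^2,\ (|\Sigma|+1)^r\},\qquad M=Q^{2k+1}.$$

**Lemma 2.** If a production $A\to\alpha$ of $G$ covers $u$, where $|u|\le n$, then $\alpha\in\mathit{Guess}(u,t)$ for every $t\ge M$.

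*Proof.* Write $\alpha=x_0B_1x_1\cdots B_hx_h$ with $h\le k$, $B_i\in N$ and $x_i\in\Sigma^*$. Each $x_i$ is a substring of $u$ of length at most $r$, and there are at most $Q-|N|$ such substrings. Thus $\alpha$ is a concatenation of $2h+1$ pieces among the first $Q$, and $Q^{2h+1}\le t$. □

## 5 Learnability of HCFGs

We now prove the theorem of [9], with explicit bounds.

**Theorem 1.** *For every tree $T$, the family $\mathcal{HCFG}[T]$ is polynomial-time learnable via equivalence and nonterminal membership queries.*

*More precisely, one deterministic algorithm, given $\Sigma$, $N$ and $S$, exactly identifies every HCFG $G$ using only hierarchical hypotheses. At each moment, the time it has used is bounded by a fixed polynomial in $|G|$, $n$ and $M$. In particular, this time is*

1. *at most $(|G|+n)^{O(k+1)}$, and*
2. *for each target, at most a polynomial in $n$ whose degree is an absolute constant.*

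*Proof.* The algorithm is shown in Figure 1. It keeps a pool $P$ of productions and a counter $c(A)$ for each nonterminal $A$.

```
Count_and_Guess
Input  : the node set N and the root S of T
Output : an HCFG H with L(H) = L(G)

P := ∅;  c(A) := 0 for all A ∈ N;
loop
    H := the grammar of those A → α in P such that
         c(B) < c(A) for every nonterminal B ≠ A in α;
    if EQ(H) returns yes then output H and halt;
    find a conflict (A, u) of H, with u a substring of the counterexample;
    if u ∉ L_G(A) then                              /* deletion */
        delete from P an A-production of H that covers u;
    else                                            /* raise of A */
        c(A) := c(A) + 1;
        P := P ∪ { A → α | α ∈ Guess(u, c(A)) };
end loop
```

**Fig. 1.** The learning algorithm

Every $H$ is hierarchical, with level mapping $c$. By Lemma 1 the required conflict exists, and it is found by trying all pairs. By (1), an $A$-production of $G$ covers only members of $L_G(A)$. Hence *no production of $G$ is ever deleted*.

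Fix any finite initial part of a run, with its values of $n$ and $M$. Number the nonterminals $A_1,\dots,A_{|N|}$ in nondecreasing order of their levels in $G$. Let $m_i$ be the number of $A_i$-productions of $G$, and put

$$b_0=M,\qquad b_i=b_{i-1}+1+m_i.$$

We show by induction on $i$ that $c(A_i)\le b_i$ throughout.

Consider a raise of $A_i$, caused by a conflict $(A_i,u)$, that begins with $c(A_i)>b_{i-1}$. Since $u\in L_G(A_i)$, by (1) some $A_i$-production $p$ of $G$ covers $u$. Since $(A_i,u)$ is a conflict, $p$ is not in $H$. Every nonterminal of $p$ other than $A_i$ is an $A_j$ with $j<i$, so by induction its counter is at most $b_{i-1}<c(A_i)$. Thus $p$ would be in $H$ if it were in $P$, and therefore $p\notin P$. As $c(A_i)>M$, Lemma 2 shows that this raise inserts $p$, which then stays in $P$ forever. So there are at most $m_i$ such raises, and $c(A_i)\le b_{i-1}+1+m_i=b_i$.

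All counters are therefore at most $C=b_{|N|}\le M+|G|$. Hence there are at most $|N|C$ raises. Each inserts at most $C^2$ productions, so there are at most $|N|C^3$ deletions. Since

$$M\le\bigl(|N|+(|\Sigma|+1)^r\bigr)^{2k+1}$$

regardless of the counterexamples, the algorithm halts. It halts only when $L(H)=L(G)$.

Each round tests at most $|N|(n+1)^2$ pairs against at most $|N|C^3$ productions of length at most $C(n+1)$, and lists at most one set of guesses. The total time is thus polynomial in $|G|$, $n$ and $M$. Bounds 1 and 2 follow from the two terms of the minimum that defines $Q$. □

Two other conventions in [9] are easily accommodated.

*The empty string.* In [9], the reply $\varepsilon$ stands for *yes*, so $\varepsilon$ is unavailable as a counterexample. In that model, begin each round by looking for a conflict $(A,\varepsilon)$. If there is one, process it without an equivalence query. By Lemma 1, every queried hypothesis then agrees with $G$ on $\varepsilon$. The bound on the number of rounds is unchanged.

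*Productions that follow the tree.* The introduction of [9] describes the narrower family in which $A$-productions mention only children of $A$ in $T$, apart from self-recursion. For such targets, the hypotheses can be kept in the same form. In a raise of $A$, admit only $A$ and its children as nonterminal pieces. The proof is the same.

One may ask for a single polynomial in $|G|$ and $n$ that works for all $k$. This is more than the definition or the proof in [9] provides. A variant of the reduction in [9, Theorem 2] shows what it would imply.

**Theorem 2.** *Let $T$ consist of the single edge $(S,X)$. Suppose that $\mathcal{HCFG}[T]$ has a learner whose time at each moment is bounded by one polynomial in $|G|$ and $n$. Then DNF formulas are polynomial-time learnable via membership queries and equivalence queries with polynomial-time evaluable hypotheses.*

*Proof.* Let $d$ be a DNF formula over $x_1,\dots,x_v$. After one equivalence query, we may assume that $d$ is satisfiable. Let $G$ have the productions $X\to0\mid1$ and, for each satisfiable term of $d$, the production $S\to y_1\cdots y_vX$. Here $y_i$ is $1$ if the term contains $x_i$, is $0$ if it contains $\overline{x_i}$, and is $X$ otherwise. Then $G\in\mathcal{HCFG}[T]$, its size is polynomial in $v$ and the size of $d$, and

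$$L(G)=\{eb\mid e\in\{0,1\}^v\text{ satisfies }d,\ b\in\{0,1\}\}.$$

Each nonterminal membership query is answered with at most one membership query to $d$. Given a hypothesis $H$, propose the function that is true on $e$ iff $e0\in L(H)$. Either this function equals $d$ and we stop, or we receive a counterexample $e$ and pass $e0$ to the learner. All these counterexamples have length $v+1$, so the simulation ends in polynomial time. □

The results of Angluin and Kharitonov [4] and of Daniely and Vardi [6] give cryptographic evidence that DNF formulas are not learnable in this sense.

## 6 Concluding Remarks

We have derived the learnability of hierarchical CFGs from one minimal-counterexample argument and one induction on counters. The hierarchy of the hypothesis makes its errors visible in one step, and the hierarchy of the target bounds the counters. The edges of the subpansive tree are never used, so they are not needed for polynomial-time learning once nonterminal membership queries are available.

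Our argument depends on the hierarchy and does not replace Angluin's for general $k$-bounded CFGs. It also leaves open whether a subpansive tree helps when membership queries are restricted to the start symbol.

## References

1. D. Angluin: *Learning k-bounded context-free grammars*, Technical Report YALEU/DCS/RR-557, Yale University (1987).
2. D. Angluin: *Learning regular sets from queries and counterexamples*, Information and Computation **75**, 87–106 (1987). This paper contains the precursor of [1] for grammars in Chomsky normal form.
3. D. Angluin: *Queries and concept learning*, Machine Learning **2**, 319–342 (1988).
4. D. Angluin and M. Kharitonov: *When won't membership queries help?*, Journal of Computer and System Sciences **50**, 336–355 (1995).
5. A. Blum: *Learning Boolean functions in an infinite attribute space*, Machine Learning **9**, 373–386 (1992).
6. A. Daniely and G. Vardi: *From local pseudorandom generators to hardness of learning*, Proc. 34th Conference on Learning Theory (2021); arXiv:2101.08303.
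7. H. Sakamoto, K. Hirata and H. Arimura: *Learning elementary formal systems with queries*, Theoretical Computer Science **298**, 21–50 (2003).
8. E. Y. Shapiro: *Algorithmic program debugging*, MIT Press (1983).
9. N. Sugimoto, T. Toyoshima, S. Shimozono and K. Hirata: *Constructive learning of context-free languages with a subpansive tree*, Proc. 5th International Colloquium on Grammatical Inference, LNAI **1891** (2000).
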